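# Online Fog Computing With Nonconvex Delays: Thing-Adaptive Learning and the Computational Price of Small Buffers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for online fog offloading usually require convex delays. This paper determines what is lost without convexity. We consider fixed linear flow constraints, arbitrary demands that are feasible in each slot, and Lipschitz submodular costs revealed after each slot. The model includes the sum and the maximum of arbitrary nondecreasing Lipschitz link delays. We develop a polynomial-time policy that competes with every per-slot feasible schedule, including the per-slot global optima, which are NP-hard to compute. In an oblivious environment, its expected dynamic regret has the minimax order of the convex problem, and its backlog is logarithmic in the horizon $T$. Against an attacker who sees the queues, a buffer of size $B$ adds $O(T/B)$ regret per decision variable. Our main result is that this term cannot be removed unless NP = RP. Consider $N$-node networks with $O(N)$ variables, bounded node capacities and delay slopes, a polynomial horizon, and $60\le B\le c_0\sqrt T$ for an absolute constant $c_0$. The best expected regret of a polynomial-time policy is then $\Theta(N\sqrt{T(1+P)}+NT/B)$, where $P$ bounds the path length of each comparator coordinate. The second term is purely computational: an exponential-time policy attains constant backlog and $\tilde O(N^{3/2}\sqrt T)$ static regret. We also show that, unless NP = RP, a monotone Lipschitz rule for combining nonconvex delays is efficiently learnable exactly when it is submodular.**

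***Index Terms*—Computational complexity, dynamic regret, fog computing, long-term constraints, nonconvex online learning, submodularity.**

## I. Introduction

Fog networks decide in every time slot how much work to process locally, to pass to neighbors, and to send to the cloud. Delays and demands become known only afterwards, and buffers absorb the resulting mismatch. Chen, Ling, Shen, and Giannakis [1] modeled this task as online convex optimization with long-term constraints. Their thing-adaptive online saddle-point (TAOSP) method gives each device its own learning rate. They tested it under aggregate delay, maximum delay, and attacks on links, and left nonconvex delays as an open problem. Such delays arise from batching, setup times, and deadlines, and they change the problem in two ways.

*Hard benchmarks:* With concave link delays, the best feasible decision of a single slot is NP-hard to compute, even in hindsight.

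*Costly randomization:* A learner can mix infeasible decisions whose average is feasible. The buffers must absorb the fluctuations, however, and an attacker can observe them.

The convex theory is well developed. Long-term constraints were used in [2] to save computation, and were applied to networks with varying demands in [3] and [4]. For adversarial convex constraints, $\tilde O(\sqrt T)$ static regret and violation are attainable [5]. The optimal dynamic regret $O(\sqrt{T(1+P)})$ of [6] extends to that setting as well [7].

For general nonconvex costs, existing methods maintain a distribution over the whole decision set [8], or call a black-box learner or a global optimization oracle [9], [10]. Online submodular minimization is efficient without constraints [11], and dynamic versions have been studied [12], [13]. With hard combinatorial constraints, the guarantees carry an approximation factor [12], [14]. Drift-plus-penalty control allows nonconvex actions, and trades cost $O(T/B)$ against backlog $O(B)$ under Slater's condition, but it observes costs before acting [15]. Computational lower bounds on regret are known for problems without long-term constraints [16], [17]. To our knowledge, no earlier work shows that polynomial running time forces a tradeoff between regret and backlog.

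Our contributions are the following. Throughout, the constraint matrix is fixed, each slot is feasible, and costs are Lipschitz and fully revealed after the decision.

1) For submodular costs, we give a polynomial-time policy whose regret contains one term for each decision variable, adapted to that variable's unknown scale and path length. It needs no Slater condition, and its backlog bounds hold on every run. Against an oblivious environment, the backlog is logarithmic in $T$. Against an adaptive one, backlog $B$ costs an extra $O(T/B)$ per variable (Section IV).
2) Unless NP = RP, the extra term is optimal up to an absolute constant, for every polynomial horizon and $60\le B\le c_0\sqrt T$. In particular, constant buffers force every polynomial-time policy to suffer linear static regret, although an exponential-time policy avoids this (Section V-A).
3) Unless NP = RP, submodularity is the exact boundary of efficient learning among monotone Lipschitz rules for combining delays (Section V-B).

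*Notation:* The operations $[\cdot]^+$, $\wedge$ (minimum), $\vee$ (maximum), and vector inequalities act entrywise. The all-ones vector is $\mathbf 1$.

## II. Fog Computation Offloading With Nonconvex Delays

### A. Fog Computing Setup

We use the network model of [1]. In slot $t$, node $n\in\{1,\dots,N\}$ receives demand $d_t^n$. It sends $\chi_t^n$ to the cloud, sends $x_t^{nk}$ to each out-neighbor $k$, and processes $x_t^{nn}$. Each amount lies between zero and a known capacity. The net inflow at node $n$ is

$$g_t^n=d_t^n+\sum_{k\ne n}x_t^{kn}-\sum_{k\ne n}x_t^{nk}-\chi_t^n-x_t^{nn}.$$

Discard variables of zero capacity, divide the others by their capacities, and call each of the resulting $I$ coordinates a *thing*. Then $\mathbf x_t\in[0,1]^I$ and

$$\mathbf g_t(\mathbf x)=\mathbf A\mathbf x+\mathbf d_t. \tag{1}$$

Our upper bounds allow any fixed matrix $\mathbf A$. They therefore cover several task types with task-specific conversion factors between data and computation, the other extension proposed in [1]. Write $C_n:=\sum_i|A_{ni}|$, and assume $C_n>0$.

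### B. Delay Criteria

Let $c_{t,i}$ be the delay function of thing $i$, and let $S_n$ be the set of things controlled by node $n$. The aggregate and maximum delays of [1] are

$$f_t(\mathbf x)=\sum_i c_{t,i}(x_i), \tag{2}$$

$$f_t(\mathbf x)=\sum_n\max_{i\in S_n}c_{t,i}(x_i). \tag{3}$$

We require each $c_{t,i}$ to be nonnegative, nondecreasing, and Lipschitz, but not convex. Both criteria are then *submodular*:

$$f_t(\mathbf x\vee\mathbf x')+f_t(\mathbf x\wedge\mathbf x')\le f_t(\mathbf x)+f_t(\mathbf x').$$

For (2), this holds with equality. For each maximum in (3), the value at $\mathbf x\vee\mathbf x'$ equals the larger of the values at $\mathbf x$ and $\mathbf x'$. The value at $\mathbf x\wedge\mathbf x'$ is at most the smaller one.

## III. Online Learning With Buffers

### A. Protocol

In each slot, the policy chooses $\mathbf x_t$ and then observes $f_t$ and $\mathbf d_t$. Nature is *oblivious* if it fixes all costs and demands in advance. It is *adaptive* if $(f_t,\mathbf d_t)$ may depend on $\mathbf x_1,\dots,\mathbf x_{t-1}$. We assume the following.

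A1: Every $f_t$ is submodular on $[0,1]^I$.

A2: $|f_t(\mathbf x)-f_t(\mathbf x')|\le\sum_iG_{t,i}|x_i-x_i'|$. On every run, $\sum_tG_{t,i}^2\le\Gamma_i^2$ for deterministic numbers $\Gamma_i$, which the policy does not know.

A3: For every $t$, some $\mathbf u\in[0,1]^I$ satisfies $\mathbf g_t(\mathbf u)\le\mathbf 0$.

A policy is *efficient* if it is a randomized algorithm that knows $T$, may evaluate revealed costs, and runs in time polynomial in $T$, $\max_i\Gamma_i$, and the input length.

### B. Optimality and Feasibility Metrics

A comparator $\mathbf u_{1:T}$ in $[0,1]^I$ is *feasible* if $\mathbf g_t(\mathbf u_t)\le\mathbf 0$ for all $t$. The dynamic regret and the path length of thing $i$ are

$$\mathrm{Reg}_T(\mathbf u):=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big),\qquad P_i(\mathbf u):=\sum_{t=2}^T|u_{t,i}-u_{t-1,i}|.$$

The per-slot minimizers used in [1] are one such comparator. Static regret refers to constant feasible comparators.

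We measure feasibility by the backlog

$$\mathbf q_t:=[\mathbf q_{t-1}+\mathbf g_t(\mathbf x_t)]^+,\qquad \mathbf q_0=\mathbf 0.$$

Equivalently, $q_t^n=\max_{s\le t}[\sum_{\tau=s}^tg_\tau^n(\mathbf x_\tau)]^+$. The dynamic fit $\|[\sum_t\mathbf g_t(\mathbf x_t)]^+\|$ of [1] is at most $\|\mathbf q_T\|$, so our upper bounds also control the fit. Our lower bounds concern the backlog, which gives no credit for service wasted earlier.

## IV. Thing-Adaptive Randomized Offloading

### A. Algorithm Development

The policy learns a distribution of decisions, keeps its mean feasible, and rounds it to an action.

*1) Load profiles:* We use the convex extension of Bach [18]. Let $K:=\lceil\sqrt T\rceil$ and

$$\mathcal Y:=\{y\in\mathbb R^K:1\ge y_1\ge\dots\ge y_K\ge0\},\qquad \langle y,y'\rangle:=\frac1K\sum_ky_ky_k'.$$

In the induced norm $\|\cdot\|_K$, the set $\mathcal Y$ has diameter one. Given profiles $\mathbf y=(y_1,\dots,y_I)\in\mathcal Y^I$ and $\theta$ uniform on $(0,1]$, define

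$$X_i(\mathbf y,\theta):=\frac{\#\{k:y_{ik}\ge\theta\}}K,\qquad F_t(\mathbf y):=\mathbb E_\theta f_t(\mathbf X(\mathbf y,\theta)).$$

The mean of $X_i$ is $m_i:=\langle\mathbf 1,y_i\rangle$. A number $u\in[0,1]$ is represented by the profile $v(u)$ with entries $\min\{1,[Ku-k+1]^+\}$. It satisfies

$$\langle\mathbf 1,v(u)\rangle=u,\qquad \frac1K\sum_k|v(u)_k-v(u')_k|=|u-u'|. \tag{4}$$

To obtain a subgradient at $\mathbf y$, list the pairs $(i,k)$ in nonincreasing order of $y_{ik}$, breaking ties by increasing $k$. Start from $\mathbf z^0=\mathbf 0$. The $r$th pair $(i,k)$ raises coordinate $i$ from $(k-1)/K$ to $k/K$, producing $\mathbf z^r$. Set

$$s_{ik}:=K\big(f_t(\mathbf z^r)-f_t(\mathbf z^{r-1})\big). \tag{5}$$

*2) One learner per thing:* Each thing combines an ensemble of stepsizes, as in [6], with a gradient-dependent scale, as in [19]. For $0\le j\le\lfloor\log_2\sqrt T\rfloor$, it stores a profile $w^j\in\mathcal Y$ and a loss $J^j$. It also stores a scale $\sigma>0$. With prior probabilities $\pi_j\propto2^{-j}$, its current profile is

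$$y=\sum_jp^jw^j,\qquad p^j\propto\pi_j\exp(-J^j/\sigma).$$

For $s\in\mathbb R^K$, the operation $\mathrm{Step}(s)$ performs, for every $j$,

$$J^j\leftarrow J^j+\langle s,w^j\rangle,\qquad w^j\leftarrow\Pi_{\mathcal Y}(w^j-2^js/\sigma).$$

The projection $\Pi_{\mathcal Y}$ is isotonic regression followed by clipping.

**Algorithm 1** Thing-adaptive randomized offloading

1. Set $\delta=1/(I\sqrt T)$ and $\kappa=1/(2IT^2)$. Every thing starts with $w^j=0$, $J^j=0$, and $\sigma=\delta$. Repeat lines 2–5 for $t=1,\dots,T$.
2. Let $\mathbf y_t$ and $\mathbf m_t$ be the current profiles and means. Play $\mathbf x_t$ according to rule R1 or R2 below.
3. Observe $f_t$ and $\mathbf d_t$. Compute $s_{t,1},\dots,s_{t,I}$ from (5) at $\mathbf y_t$.
4. Each thing $i$ computes $\sigma^+=(\sigma^2+\|s_{t,i}\|_K^2)^{1/2}$, runs $\mathrm{Step}(\sigma s_{t,i}/\sigma^+)$, and then sets $\sigma\leftarrow\sigma^+$.
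5. While the current mean $\mathbf m$ has $g_t^n(\mathbf m)>C_n/T$ for some $n$, choose one such $n$ and let each thing $i$ run $\mathrm{Step}(\kappa A_{ni}\mathbf 1/C_n)$.

Line 5 is a perceptron-type repair, related to the infeasible projections of [20]. It updates the weights as well as the profiles. This lets coupled things keep separate, unknown learning rates.

*3) Rounding:* Let $\mathbf e_t:=\sum_{\tau\le t}(\mathbf x_\tau-\mathbf m_\tau)$ be the accumulated rounding error.

**R1 (barrier rule).** Fix buffer parameters $b_i\ge1$. Draw $\boldsymbol\xi_t=\mathbf X(\mathbf y_t,\theta_t)$ with a fresh $\theta_t$, and play

$$x_{t,i}=(1-\rho_{t,i})\xi_{t,i}+\rho_{t,i}\,1\{e_{t-1,i}<0\},\qquad \rho_{t,i}=\min\Big\{1,\frac4{b_i+3-|e_{t-1,i}|}\Big\}.$$

**R2 (balancing rule).** Fix a known partition of the things such that every $f_t$ is a sum of functions of the separate groups. Singletons work for (2), the sets $S_n$ work for (3), and a single group always works.

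Treat each group separately, restricting all vectors to it. For a group of size $D$, put

$$\ell=\lceil\ln(6DT^4)\rceil,\qquad \zeta=16D\ell.$$

Let $\mu_t$ be the law of $\mathbf X(\mathbf y_t,\theta)$ on the group. It has at most $DK+1$ atoms. Raise an alarm in slot $t$ if $\|\mathbf e_{t-1}\|_\infty>16\sqrt D\,\ell$, or if $|\mathbf e_{t-1}^\top(\boldsymbol\xi-\mathbf m_t)|>\zeta$ for some atom $\boldsymbol\xi$. From the first alarm onward, play $\mathbf m_t$. Before it, play each atom $\boldsymbol\xi$ with probability

$$\mu_t(\boldsymbol\xi)\big(1-\mathbf e_{t-1}^\top(\boldsymbol\xi-\mathbf m_t)/\zeta\big). \tag{6}$$

Rule R2 extends the self-balancing walk of Alweiss, Liu, and Sawhney [21] from random signs to general distributions.

### B. Dynamic Regret and Backlog Analysis

The first two lemmas concern the distributions and do not depend on the rounding rule.

**Lemma 1:** Under A1–A2, the vectors in (5) satisfy $\|s_i\|_K\le G_{t,i}$. For every $\mathbf u\in[0,1]^I$,

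$$F_t(\mathbf y)-f_t(\mathbf u)\le\sum_i\langle s_i,y_i-v(u_i)\rangle+\frac1{2K}\sum_iG_{t,i}.$$

*Proof:* See Appendix A. ∎

**Lemma 2:** Under A1–A3, line 5 makes $O(IT^{7/2}(1+\sum_i\Gamma_i))$ iterations in total. On every run, all feasible comparators satisfy

$$\sum_t\big(F_t(\mathbf y_t)-f_t(\mathbf u_t)\big)\le6\sum_i\Gamma_i\sqrt{1+P_i(\mathbf u)}+6.$$

Moreover, $\sum_{\tau=s}^tg_\tau^n(\mathbf m_\tau)\le2C_n$ for all $n$ and $s\le t$.

*Proof:* See Appendix B. ∎

It remains to bound $\mathbf e_t$ and the rounding cost

$$Z:=\sum_t\big(f_t(\mathbf x_t)-F_t(\mathbf y_t)\big).$$

**Lemma 3:** Under A1–A3 and adaptive nature, R1 ensures $|e_{t,i}|\le b_i$ on every run, and

$$\mathbb E|Z|\le\sum_i\Gamma_i\Big(\frac12+\frac{16\sqrt T}{b_i}\Big).$$

*Proof:* See Appendix C. ∎

**Lemma 4:** Under A1–A3 and oblivious nature, R2 ensures $|e_{t,i}|\le16\sqrt{D_i}\,\ell_i+1$ on every run, where $D_i$ and $\ell_i$ are the parameters of the group of thing $i$. Moreover, $\mathbb E|Z|\le3\sum_i\Gamma_i$.

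*Proof:* See Appendix D. ∎

**Theorem 1:** Under A1–A3, Algorithm 1 is efficient. Simultaneously for all feasible comparators,

$$\mathrm{Reg}_T(\mathbf u)\le6\sum_i\Gamma_i\sqrt{1+P_i(\mathbf u)}+6+Z,$$

where $Z$ does not depend on $\mathbf u$. The following bounds hold, with the backlog bounds valid for all $n$ and $t$ on every run.

1) With R1 and adaptive nature,
$$q_t^n\le2\sum_i|A_{ni}|(1+b_i),\qquad \mathbb E|Z|\le\sum_i\Gamma_i\Big(\frac12+\frac{16\sqrt T}{b_i}\Big).$$
2) With R2 and oblivious nature,
$$q_t^n\le36\sum_i|A_{ni}|\sqrt{D_i}\,\ell_i,\qquad \mathbb E|Z|\le3\sum_i\Gamma_i.$$

*Proof:* The regret bounds follow from Lemmas 2–4. For the backlog, apply the same lemmas to

$$\sum_{\tau=s}^t\mathbf g_\tau(\mathbf x_\tau)=\sum_{\tau=s}^t\mathbf g_\tau(\mathbf m_\tau)+\mathbf A(\mathbf e_t-\mathbf e_{s-1}).$$

Efficiency follows from the iteration bound and the discussion of precision in Appendix B. ∎

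*Remark 1:* Let $V$ be the path length of the per-slot minimizers. For convex delays, [1] states regret $O(T^{7/8}V)$ and fit $O(\max\{T^{15/16},T^{7/8}\sqrt V\})$. With $b_i=\sqrt T$, Theorem 1 gives expected regret $O(\sqrt{T(1+V)})$ and fit $O(\sqrt T)$ without convexity. Large delay spikes on one link increase only that link's $\Gamma_i$, and do not affect the backlog bounds. On the other hand, TAOSP allows general convex constraints and needs one local update per slot, whereas Algorithm 1 needs polynomially many.

*Remark 2:* If the costs are also convex, playing $\mathbf x_t=\mathbf m_t$ gives $Z\le0$ by Jensen's inequality, and $q_t^n\le2C_n$, even against adaptive nature. The tradeoff in part 1 is thus specific to nonconvex costs.

## V. Computational Limits

### A. The Price of Small Buffers

Call an instance of the fog model *regular* if it satisfies A3, uses (2) or (3), and has $I\le2N$, $C_n\le15$, and $G_{t,i}\le1$.

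The lower bound rests on a simple attack: raise the delay of leaving each node in proportion to its backlog. The relevant identity for one queue is

$$-\sum_tq_{t-1}(q_t-q_{t-1})=\frac12\sum_t(q_t-q_{t-1})^2-\frac12q_T^2.$$

This is the usual Lyapunov drift identity [15], here used by the attacker. Linear delays then charge the policy for every fluctuation of its queues, relative to a schedule that balances its flows in each slot. Avoiding the charge requires solving the hard per-slot problem.

**Theorem 2:** There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $T=T(N)$ and $B=B(N)$ be positive integers computable in time polynomial in $N$. Assume that $T$ is polynomially bounded and $B\le c_0\sqrt T$ for large $N$. Unless NP = RP, no efficient policy guarantees both

$$\max_{t\le T}\frac1N\sum_n\mathbb E q_t^n\le B\quad\text{and}\quad \mathbb E\,\mathrm{Reg}_T(\mathbf u)\le c_0\frac{NT}B\ \text{ for all constant feasible }\mathbf u \tag{7}$$

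on all sufficiently large regular instances with adaptive nature. This remains true under all of the following restrictions.

1) The network has three layers, bounded degree, and constant demands, and satisfies Slater's condition with margin $1/20$.
2) Every delay is linear or concave quadratic, and (2) and (3) coincide.
3) Nature is deterministic, runs in polynomial time, and reads only the backlogs.

*Proof:* See Appendix E. ∎

The proof also applies if the policy is shown $f_t$ before it acts. Theorem 2 constrains only the expected average backlog, whereas Theorem 1 bounds every backlog on every run. The two results therefore match under either requirement.

**Corollary 1:** Assume NP ≠ RP. Let $T$ and $B$ be as in Theorem 2, with $B\ge60$, and let $0\le P\le T-1$. Consider efficient policies with backlog at most $B$ on regular instances with adaptive nature. The best guarantee on expected regret against feasible comparators with $\max_iP_i\le P$ is

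$$\Theta\Big(N\sqrt{T(1+P)}+\frac{NT}B\Big).$$

That is, Algorithm 1 attains this bound up to an absolute constant. For a sufficiently small absolute constant, no efficient policy attains it on all large networks. The first term is necessary unconditionally, even for linear delays and oblivious nature.

*Proof:* See Appendix F. ∎

The second term is caused by the limit on computation.

**Proposition 1:** Assume A3 and $G_{t,i}\le1$, with no structural assumption on $f_t$. An exponential-time policy ensures $q_t^n\le C_n$ on every run. Against adaptive nature, its expected static regret is at most $I^{3/2}\sqrt{T\ln(T+1)}+I$.

*Proof:* See Appendix F. ∎

For example, take $B=60$ and $T=N^2$. Unless NP = RP, efficient policies have worst-case static regret $\Omega(N^3)$, while Proposition 1 gives $\tilde O(N^{5/2})$.

### B. Other Ways of Combining Delays

Criteria (2) and (3) describe serial and parallel execution. More generally, let $\Psi:\mathbb R_+^r\to\mathbb R_+$ be nondecreasing and Lipschitz, and computable to any given precision in polynomial time. A *$\Psi$-delay* is a sum of terms of the forms

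$$c(x_i)\qquad\text{and}\qquad\Psi\big(c_1(x_{i_1}),\dots,c_r(x_{i_r})\big),$$

with nonnegative nondecreasing Lipschitz functions $c,c_1,\dots,c_r$. A thing may occur in several terms. The following dichotomy adapts a standard argument from valued constraint satisfaction [22] to long-term constraints.

**Theorem 3:**

1) If $\Psi$ is submodular, every $\Psi$-delay satisfies A1, so Theorem 1 applies under A2–A3.
2) Suppose $\Psi$ is not submodular and NP ≠ RP. For no constants $a,\alpha>0$ does an efficient policy keep both expected static regret and $\mathbb E\|\mathbf q_T\|_1$ below $I^aT^{1-\alpha}$ for all $\Psi$-delays. This holds even for constant costs and demands, with Lipschitz constants depending only on $\Psi$.

*Proof:* See Appendix G. ∎

For instance, the rule $\max\{c_1,c_2\}+c_3$ is tractable, whereas $\max\{c_1+c_2,c_3\}$ is not.

## VI. Conclusion

For submodular delays and fixed flow constraints, efficient online offloading does not need convexity. In an oblivious environment, logarithmic buffers suffice to recover the convex regret rate. Under attack, and assuming NP ≠ RP, a buffer of size $B$ has a price of order $T/B$ per node in the range covered by Corollary 1. This price is due to computation.

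The results are theoretical, and we have not optimized the running time. Open questions include implementations with one message exchange per slot, bandit feedback, and attackers who observe the queues with a delay.

## Appendix A: Proof of Lemma 1

A2 gives $|s_{ik}|\le G_{t,i}$. On the grid $\{0,1/K,\dots,1\}^I$, define

$$\tilde f(\mathbf x):=f_t(\mathbf 0)+\frac1K\sum_i\sum_{k\le Kx_i}s_{ik}.$$

Then $\tilde f=f_t$ at every $\mathbf z^r$. For a grid point $\mathbf x$, write

$$f_t(\mathbf x)-f_t(\mathbf 0)=\sum_r\big(f_t(\mathbf x\wedge\mathbf z^r)-f_t(\mathbf x\wedge\mathbf z^{r-1})\big).$$

Let $(i,k)$ be the $r$th pair. If $k>Kx_i$, the $r$th term vanishes. Otherwise, $\mathbf x\wedge\mathbf z^r$ and $\mathbf z^{r-1}$ have join $\mathbf z^r$ and meet $\mathbf x\wedge\mathbf z^{r-1}$. By A1, the term is then at least $s_{ik}/K$. Hence $f_t\ge\tilde f$ on the grid.

The point $\mathbf X(\mathbf y,\theta)$ is always one of the $\mathbf z^r$. For every $\mathbf y'$, we also have $\mathbb E\tilde f(\mathbf X(\mathbf y',\theta))=f_t(\mathbf 0)+\sum_i\langle s_i,y_i'\rangle$. Therefore

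$$F_t(\mathbf y)-F_t(\mathbf y')\le\sum_i\langle s_i,y_i-y_i'\rangle.$$

Take $y_i'=v(u_i)$. Then $X_i(\mathbf y',\theta)$ is the unbiased rounding of $u_i$ to its two neighboring grid points, so $\mathbb E|X_i-u_i|\le1/(2K)$. A2 finishes the proof. ∎

## Appendix B: Proof of Lemma 2

*Potential.* Fix a feasible comparator. For thing $i$, choose $j=j_i$ such that

$$\tfrac12\sqrt{1+P_i}<2^j\le\sqrt{1+P_i}.$$

This index is available because $P_i\le T-1$. During slot $t$, let $v=v(u_{t,i})$, and define

$$\Phi_i:=\sigma\Big(2^{-j-1}\|w^j-v\|_K^2+\ln\frac1{p^j}\Big)\ge0.$$

We need three estimates.

(a) $\mathrm{Step}(s)$ changes $\Phi_i$ by at most

$$-\langle s,y-v\rangle+2^j\|s\|_K^2/\sigma.$$

Indeed, nonexpansiveness of the projection bounds the change of the first part by $-\langle s,w^j-v\rangle+2^{j-1}\|s\|_K^2/\sigma$. By Hoeffding's lemma, the second part changes by

$$\langle s,w^j\rangle+\sigma\ln\sum_{j'}p^{j'}e^{-\langle s,w^{j'}\rangle/\sigma}\le\langle s,w^j-y\rangle+\frac{\|s\|_K^2}{8\sigma}.$$

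(b) Raising $\sigma$ by $h$ increases $\Phi_i$ by at most $1.2\cdot2^jh$. To see this, write

$$\sigma\ln\frac1{p^j}=\sigma\ln\frac1{\pi_j}+\sigma\ln\sum_{j'}\pi_{j'}e^{(J^j-J^{j'})/\sigma}.$$

The last term is nonincreasing in $\sigma$ by the power mean inequality. Also,

$$2^{-j-1}+\ln(1/\pi_j)\le\tfrac12+(j+1)\ln2\le1.2\cdot2^j.$$

The same estimate gives $\Phi_i\le1.2\cdot2^j\delta$ initially.

(c) Replacing $u_{t,i}$ by $u_{t+1,i}$ increases $\Phi_i$ by at most $2^{-j}\sigma|u_{t+1,i}-u_{t,i}|$. This follows from (4) and the identity

$$\|w-v'\|_K^2-\|w-v\|_K^2=\langle v-v',2w-v-v'\rangle.$$

*Line 4.* Put $s=s_{t,i}$ and $h=\sigma^+-\sigma$. We have

$$\Big(1-\frac\sigma{\sigma^+}\Big)|\langle s,y-v\rangle|\le h,\qquad \frac{\sigma\|s\|_K^2}{(\sigma^+)^2}\le2h.$$

By (a) and (b), line 4 changes $\Phi_i$ by at most $-\langle s_{t,i},y_{t,i}-v\rangle+4.2\cdot2^jh$.

*Line 5.* Use (a), (4), $2^j\le\sqrt T$, and $\sigma\ge\delta$. One iteration changes $\sum_i\Phi_i$ by at most

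$$-\frac\kappa{C_n}\big(g_t^n(\mathbf m)-g_t^n(\mathbf u_t)\big)+\frac{\sqrt T\kappa^2}\delta\le-\frac\kappa T+\frac\kappa{2T}=-\frac1{4IT^3}.$$

*Summation.* At all times, $\sigma\le\delta+\Gamma_i$. Consider any finite part of the execution containing $W$ repair iterations. Summing over the slots whose line 4 has been executed gives

$$\begin{aligned}\sum_{t,i}\langle s_{t,i},y_{t,i}-v(u_{t,i})\rangle+\frac W{4IT^3}&\le\sum_i(\delta+\Gamma_i)\big(4.2\cdot2^{j_i}+2^{-j_i}P_i\big)\\&\le5.2\sum_i\Gamma_i\sqrt{1+P_i}+5.2.\end{aligned}\tag{8}$$

By A3, a feasible comparator exists up to the current slot. The first sum in (8) is at least $-\sqrt T\sum_i\Gamma_i$. This bounds $W$ as claimed, and in particular proves termination. The regret bound follows from (8), Lemma 1, and $\sum_tG_{t,i}/(2K)\le\Gamma_i/2$.

*Feasibility.* Line 5 ends with $g_\tau^n(\mathbf m_{\tau+1})\le C_n/T$. Hence

$$\sum_{\tau=s}^tg_\tau^n(\mathbf m_\tau)=\sum_{\tau=s}^tg_\tau^n(\mathbf m_{\tau+1})+\sum_iA_{ni}(m_{s,i}-m_{t+1,i})\le2C_n.\qquad∎$$

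*Precision.* Exact real arithmetic is unnecessary. Round the stored numbers and cost evaluations to multiples of $\nu$. Round profiles down, which keeps them in $\mathcal Y$, and round scales up. The potential is $\sigma$-Lipschitz in $w^j$ and 2-Lipschitz in the losses, and the profile $y$ is $O(1/\delta)$-Lipschitz in the losses. Together with (b), this shows that each estimate above acquires an error of at most $\nu\cdot\mathrm{poly}(I,T,\sigma)$.

An inverse-polynomial $\nu$ therefore preserves half of the decrease in line 5. The remaining errors fit into the slack between (8) and the stated bound. The backlog bounds stay exact because $\mathbf m_t$ is computed from the stored profile. In R1, $\rho$ may be any dyadic number satisfying (9) below. The probabilities in R2 are rational and can be sampled with exponentially small error.

## Appendix C: Proof of Lemma 3

Fix a thing and omit its index. Put $\beta=b+3$ and $r=\beta-|e_{t-1}|$. Negating $e$ and replacing $\xi,x,m$ by their complements to one preserves the rule when $e_{t-1}\neq0$. We may therefore assume $e_{t-1}\ge0$, so that $x_t=(1-\rho)\xi_t$.

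Suppose $e_{t-1}\le b$, so $r\ge3$. We use only the following properties:

$$3/r\le\rho\le\min\{1,4/r\},\qquad \rho=1\ \text{ if }r\le4. \tag{9}$$

Always $e_t\ge-1\ge-b$. If $r\le4$, then $x_t=0$ and $e_t\le e_{t-1}$. If $r>4$, then $e_{t-1}<b-1$ and $e_t\le b$. Induction gives $|e_t|\le b$.

Let $V(e):=-\ln(1-e^2/\beta^2)\ge0$. We have $V'(e_{t-1})\ge1/r-1/\beta\ge0$. Within distance one of $e_{t-1}$,

$$V''\le\frac2{(r-1)^2}\le\frac9{2r^2}.$$

Conditionally on the past, $x_t-m_t$ has mean $-\rho m_t$. Its second moment is $(1-\rho)^2\mathrm{Var}(\xi_t)+\rho^2m_t^2\le m_t$. Taylor's theorem gives

$$\mathbb E[V(e_t)-V(e_{t-1})\mid\text{past}]\le m_t\Big(-\frac3{4r^2}+\frac3{r\beta}\Big)\le-\frac{3m_t}{8r^2}+\frac6{\beta^2}.$$

Also, $\mathbb E[(x_t-\xi_t)^2\mid\text{past}]\le16m_t/r^2$. Summing over $t$ yields

$$\mathbb E\sum_t(x_t-\xi_t)^2\le256T/b^2.$$

By A2 and the Cauchy–Schwarz inequality,

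$$\mathbb E\sum_t|f_t(\mathbf x_t)-f_t(\boldsymbol\xi_t)|\le16\sqrt T\sum_i\Gamma_i/b_i.$$

Finally, $f_t$ is chosen independently of $\theta_t$. Thus $\sum_t(f_t(\boldsymbol\xi_t)-F_t(\mathbf y_t))$ is a martingale. Its variance is at most

$$\tfrac14\,\mathbb E\sum_t\Big(\sum_iG_{t,i}\Big)^2\le\tfrac14\Big(\sum_i\Gamma_i\Big)^2.$$

Adding the two contributions proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Fix a group $S$ of size $D$. The alarm rule gives the bound on $\mathbf e_t$. Lines 3–5 do not use the played actions, so against oblivious nature the laws $\mu_t$ are deterministic. Write $\mathbb E_t$ for expectation under $\mu_t$. Let $\tau\le T$ be the number of slots before the first alarm. The event $\{t\le\tau\}$ is determined before slot $t$.

*A family of martingales.* Fix $r\le T$, a vector $\boldsymbol\psi_r$, and functions $\phi_1,\dots,\phi_r$ with $\mathbb E_t\phi_t=0$. Define backward in time

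$$\omega_t(\boldsymbol\xi):=\phi_t(\boldsymbol\xi)+\boldsymbol\psi_t^\top(\boldsymbol\xi-\mathbf m_t),\qquad \boldsymbol\psi_{t-1}:=\boldsymbol\psi_t-\frac1\zeta\mathbb E_t\big[\omega_t(\boldsymbol\xi)(\boldsymbol\xi-\mathbf m_t)\big].$$

Put $\mathcal M_t:=\sum_{s\le t}\phi_s(\mathbf x_s)+\boldsymbol\psi_t^\top\mathbf e_t$. For $t\le\tau$, (6) gives

$$\mathcal M_t-\mathcal M_{t-1}=\omega_t(\mathbf x_t)-\mathbb E[\omega_t(\mathbf x_t)\mid\text{past}].$$

Hence $\mathcal M_{t\wedge\tau}$ is a martingale starting at zero. The density in (6) is at most two, so its conditional variances are at most $2\mathbb E_t\omega_t^2$.

Since $\mathbb E_t\|\boldsymbol\xi-\mathbf m_t\|^2\le D/4$,

$$\begin{aligned}\zeta\|\boldsymbol\psi_{t-1}\|^2&\le\zeta\|\boldsymbol\psi_t\|^2-2\mathbb E_t[\omega_t(\omega_t-\phi_t)]+\frac D{4\zeta}\mathbb E_t\omega_t^2\\&\le\zeta\|\boldsymbol\psi_t\|^2-\tfrac12\mathbb E_t\omega_t^2+\mathbb E_t\phi_t^2.\end{aligned}$$

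Set $\Sigma:=\zeta\|\boldsymbol\psi_r\|^2+\sum_t\mathbb E_t\phi_t^2$. It follows that $\zeta\|\boldsymbol\psi_t\|^2\le\Sigma$ for all $t$, and that the conditional variances sum to at most $4\Sigma$.

*Alarms are rare.* Freedman's inequality [23] states that a martingale starting at zero, with increments bounded by $R$ and total conditional variance at most $V$, satisfies

$$\mathbb P(|\mathcal M|\ge a)\le2\exp\Big(-\frac{a^2}{2V+2Ra/3}\Big).$$

Take $\phi_t=0$ and a unit vector $\boldsymbol\psi_r$. Then we may use $R=\sqrt D$ and $V=4\zeta$, which gives

$$\mathbb P\big(\tau\ge r,\ |\boldsymbol\psi_r^\top\mathbf e_r|>16\sqrt D\,\ell\big)\le2e^{-\ell}.$$

Apply this to the coordinate vectors and to the directions $\boldsymbol\xi-\mathbf m_{r+1}$, where $\boldsymbol\xi$ is an atom of $\mu_{r+1}$. The latter vectors have length at most $\sqrt D$. There are at most $3DT$ directions for each $r$. Thus

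$$\mathbb P(\tau<T)\le6DT^2e^{-\ell}\le T^{-2}.$$

*Cost.* Take $r=T$ and $\boldsymbol\psi_T=\mathbf 0$. Let $\phi_t$ be the group's cost minus its mean under $\mu_t$, and put $\Gamma_S=\sum_{i\in S}\Gamma_i$. A2 gives $\Sigma\le\Gamma_S^2/4$, so $\mathbb E|\mathcal M_\tau|\le\Gamma_S$.

The group's contribution to $Z$ is $Z_S=\sum_t\phi_t(\mathbf x_t)$. It equals $\mathcal M_\tau$ when $\tau=T$. Otherwise,

$$|Z_S-\mathcal M_\tau|\le\|\boldsymbol\psi_\tau\|\,\|\mathbf e_\tau\|+\sum_t\sum_{i\in S}G_{t,i}\le2T\Gamma_S.$$

Therefore $\mathbb E|Z_S|\le3\Gamma_S$. Summing over groups completes the proof. ∎

## Appendix E: Proof of Theorem 2

We use the following result of Feige [24]. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\epsilon\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon$ fraction of the clauses.

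Fix such a formula with $M$ clauses. Flows below are in their original units. We work with delays that are 20 times the final ones.

*The network.* Each variable is a source with demand 5, and each clause is a source with demand 1. Each literal is a server with processing capacity 5 and no demand. Join every variable to its two literals by routes of capacity 5. Join every clause to its three literals by routes of capacity 1. Each route has two hops, through a private relay with no demand. There are no other options.

Then $N=7M$, $I\le2N$, and $C_n\le15$. To check Slater's condition, send 2.6 and 2.7 on the two hops of each variable route, send 0.35 and 0.4 on those of each clause route, and process 5 at every server. Every net inflow is at most $-0.05$.

A *cluster* is either a source together with its relays, or a single server. Let $Q_t^k$, $\bar g_t^k$, and $d^k$ be the total backlog, net inflow, and demand of cluster $k$. Write $z_{kj}$ for the second-hop flow from source $k$ to server $j$, and $z_j$ for the amount processed at $j$. Then

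$$\bar g^k=d^k-\sum_jz_{kj}\quad\text{for sources},\qquad \bar g^j=\sum_kz_{kj}-z_j\quad\text{for servers}.$$

The queue recursion implies

$$\bar g_t^k\le\Delta_t^k:=Q_t^k-Q_{t-1}^k. \tag{10}$$

*The attack.* Let $\Lambda=\kappa_0B$, with $\kappa_0=\lceil280/\epsilon\rceil$. Define

$$p_t^k=\min\{Q_{t-1}^k/\Lambda,1\},\qquad \varphi(z)=z(5-z)/5.$$

First hops have zero delay. Server $j$ has delay $(1+p_t^j)z_j$. The second hop from $k$ to $j$ has delay

$$(2+p_t^k-p_t^j)z_{kj}+1\{k\text{ is a variable}\}\,\varphi(z_{kj})/\Lambda.$$

All slopes lie in $[0,4]$. After normalizing the flows and dividing the delays by 20, we have $G_{t,i}\le1$. Each node has at most one option with nonzero delay, so (2) and (3) coincide.

Put $h^k=3$ for source clusters and $h^k=1$ for servers. Collecting terms gives

$$f_t(\mathbf x)=\sum_k(h^k+p_t^k)\big(d^k-\bar g^k(\mathbf x)\big)+\frac1\Lambda\sum_{\text{variable routes}}\varphi(z_{kj}). \tag{11}$$

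*The comparator.* Suppose the formula is satisfiable. Let each variable send all five units to its false literal, and let each clause send its unit to a true literal. Every server receives at most five units and processes exactly what it receives. This gives a constant comparator $\mathbf u$ with $\mathbf g_t(\mathbf u)=\mathbf 0$ and all $\varphi$ terms equal to zero.

Let $H(Q)=\int_0^Q\min\{s/\Lambda,1\}\,ds$, so $H(Q)\le Q$. By convexity,

$$R_t^k:=H(Q_t^k)-H(Q_{t-1}^k)-p_t^k\Delta_t^k\ge0.$$

Call cluster $k$ *congested* in slot $t$ if $\max\{Q_{t-1}^k,Q_t^k\}>\Lambda$. If it is not congested, then $R_t^k=(\Delta_t^k)^2/(2\Lambda)$. Using (10) in (11) and telescoping yields

$$\mathrm{Reg}_T(\mathbf u)\ge\sum_t\Xi_t-4\|\mathbf q_T\|_1,\qquad \Xi_t:=\sum_kR_t^k+\frac1\Lambda\sum_{\text{variable routes}}\varphi(z_{t,kj}). \tag{12}$$

*Decoding.* In slot $t$, declare false the literal of each variable that receives the larger second-hop flow from that variable, breaking ties arbitrarily. Let $U_t$ be the number of violated clauses and $O_t$ the number of congested clusters.

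The *neighborhood* of a clause consists of its own cluster, its three servers, its three variable clusters, and the six routes of those variables. Put $\gamma=10^{-3}$. We claim that a violated clause with no congested cluster in its neighborhood has neighborhood terms in $\Xi_t$ summing to at least $\gamma/\Lambda$.

Suppose otherwise. By (10), all seven clusters have $\bar g_t^k<\sqrt{2\gamma}<0.05$, and all six routes have $\varphi<\gamma$. Each of the three variables sends more than 4.95 in total, hence more than 2.47 to its false literal. Since $\varphi<\gamma$, that flow exceeds 4.99. The clause sends more than 0.95 in total, hence more than 0.31 to one of its literals. This literal is false, so its server has net inflow above $4.99+0.31-5=0.3$. This is a contradiction.

Every cluster and route belongs to at most five neighborhoods. Therefore

$$\Xi_t\ge\frac\gamma{5\Lambda}(U_t-5O_t). \tag{13}$$

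*The reduction.* Suppose a policy satisfies (7). Since $O_t\le(\|\mathbf q_{t-1}\|_1+\|\mathbf q_t\|_1)/\Lambda$, we have $\mathbb EO_t\le2N/\kappa_0$. In the present units,

$$\mathbb E\,\mathrm{Reg}_T(\mathbf u)\le20c_0NT/B,\qquad 4\,\mathbb E\|\mathbf q_T\|_1\le4NB\le4c_0NT/B.$$

Combining these bounds with (12) and (13) gives

$$\frac1T\sum_t\mathbb EU_t\le7M\Big(\frac{10}{\kappa_0}+\frac{120\kappa_0c_0}\gamma\Big)\le\frac{\epsilon M}2$$

for $c_0:=\epsilon\gamma/(3360\kappa_0)$. By Markov's inequality, some slot has $U_t<\epsilon M$ with probability at least $1/2$.

Now simulate the policy and the attack, and accept if such a slot occurs. The simulation takes polynomial time. It accepts satisfiable formulas with probability at least $1/2$, and never accepts a formula in which every assignment violates at least $\epsilon M$ clauses. Hence NP = RP. ∎

The same construction shows that the per-slot problem is NP-hard. With all $p_t^k=0$, the minimum of (11) over feasible decisions equals $\sum_kh^kd^k$ exactly when the formula is satisfiable.

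## Appendix F: Proofs of Corollary 1 and Proposition 1

*Corollary 1.* For the upper bound, apply Theorem 1 with $\Gamma_i=\sqrt T$ and $b_i=B/30-1$. Then $b_i\ge B/60\ge1$, and every backlog is at most $B$.

The first lower bound is the standard block argument [6]. Take $N$ isolated nodes with unit demand. Each has two unit-capacity options, with delays $\varepsilon_t\chi$ and $(1-\varepsilon_t)x$, where the $\varepsilon_t$ are independent fair bits. A policy with average backlog at most $B$ has expected total delay at least $N(T-B)/2$.

Divide the horizon into $J=\lfloor1+P\rfloor$ blocks, each of length at least $T/(2J)$. The comparator uses the cheaper option in each block, so its path lengths are at most $P$. A sum of $L$ independent signs has expected absolute value at least $\sqrt{L/2}$. The comparator's expected delay is therefore at most $N(T/2-\sqrt{JT}/4)$. Since $B\le\sqrt T/4$, the expected regret is at least $N\sqrt{T(1+P)}/12$.

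Finally, suppose an efficient policy guarantees $c'N(\sqrt{T(1+P)}+T/B)$ with $c'\le\min\{1/24,c_0/2\}$. The preceding bound forces $\sqrt{T(1+P)}\le T/B$. The guarantee is then at most $c_0NT/B$, contradicting Theorem 2. ∎

*Proposition 1.* Let $\mathcal U_t=\{\mathbf x\in[0,1]^I:\mathbf g_t(\mathbf x)\le\mathbf 0\}$ and $\mathcal U_0=[0,1]^I$. Create an expert for each $\mathbf z\in\{0,1/T,\dots,1\}^I$. In slot $t$, it proposes the Euclidean projection of $\mathbf z$ onto $\mathcal U_{t-1}$. Sample an expert by exponential weights.

Every action has $\mathbf x_{t+1}\in\mathcal U_t$, so the telescoping argument of Appendix B gives $q_t^n\le C_n$.

A constant feasible $\mathbf u$ belongs to every $\mathcal U_t$. By nonexpansiveness, the proposals of its nearest grid point stay within Euclidean distance $\sqrt I/T$ of $\mathbf u$. Their total excess cost is at most $I$. For $E$ experts with losses of range $R$, exponential weights has expected regret at most $R\sqrt{(T/2)\ln E}$ [25, Th. 2.2]. Take $R=I$ and $E=(T+1)^I$. ∎

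## Appendix G: Proof of Theorem 3

Nondecreasing univariate maps commute with $\wedge$ and $\vee$, which proves part 1.

For part 2, recall that a function on a product of intervals is submodular if and only if it is submodular in every pair of coordinates, with the others fixed [26]. By continuity, $\Psi$ violates this condition on a rectangle with rational corners. Fix the other arguments and parametrize the two sides increasingly. We obtain a nondecreasing $\psi:[0,1]^2\to\mathbb R_+$ that is $L$-Lipschitz in each argument, for an integer $L$, and satisfies

$$\gamma:=\psi(0,0)+\psi(1,1)-\psi(0,1)-\psi(1,0)>0.$$

At Boolean points,

$$\psi(s,s')=\psi(0,0)+\beta s+\beta's'-\tfrac\gamma2\,1\{s\ne s'\},$$

where $\beta,\beta'\in[0,L]$ are the average increments of $\psi$ in its two arguments.

Maximum cut is NP-hard on graphs of maximum degree three [27]. Take such a graph and orient its edges arbitrarily. Each vertex $v$ becomes a node with unit demand and two unit-capacity options $x_v,x_v'$. Use the constant $\Psi$-delay $f^0(\mathbf x)+f^0(\mathbf x')$, where

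$$f^0(\mathbf x):=\sum_{(v,w)}\psi(x_v,x_w)+3L\sum_v\min\{2x_v,1\}.$$

Let $\lambda_v:=3L+\beta\deg^{\rm out}(v)+\beta'\deg^{\rm in}(v)\le6L$. Then

$$f^0(\mathbf x)-\boldsymbol\lambda^\top\mathbf x=\Big[\sum_{(v,w)}\psi(x_v,x_w)-\sum_v(\lambda_v-3L)x_v\Big]+3L\sum_v\min\{x_v,1-x_v\}.$$

The bracket is $3L$-Lipschitz in each coordinate. Hence rounding $\mathbf x$ to a nearest Boolean point $\hat{\mathbf x}$ does not increase this expression. At $\hat{\mathbf x}$, it equals a constant minus $\frac\gamma2\mathrm{cut}(\hat{\mathbf x})$.

Let $\mathbf u$ indicate a maximum cut, of size $\mathrm{OPT}$. The comparator $(\mathbf u,\mathbf 1-\mathbf u)$ is feasible. Since $\sum_t(\mathbf 1-\mathbf x_t-\mathbf x_t')\le\mathbf q_T$,

$$\mathrm{Reg}_T+6L\|\mathbf q_T\|_1\ge\frac\gamma2\sum_t\big(\mathrm{OPT}-\mathrm{cut}(\hat{\mathbf x}_t)\big).$$

Under the assumed guarantee, a sufficiently large polynomial $T$ makes the expected average gap at most $1/2$. The gaps are nonnegative integers, so some $\hat{\mathbf x}_t$ is a maximum cut with probability at least $1/2$. This implies NP = RP. ∎
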